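# Minimax Genotype Recommendation in Multi-Stage Trials under Multi-Group Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

We study how well a field trial can recommend a genotype for a new environment when genotypes fall into unknown groups that share a functional linear model. The trial has $n$ plots and $T$ stages, and prior knowledge may be any collection of candidate partitions with at most $M$ groups. For Gaussian predictors with known covariance, Gaussian errors, coefficients of known Sobolev smoothness, and $n\ge N$, we determine the minimax regret for every $T$. Here $N$ is a fractional packing number of the candidate groups. The result is exact up to constants for bounded $M$, and up to powers of $\log M$ in general. No separation between groups is assumed. Without restrictions on group membership, neither grouping alone nor staging alone improves the rate by more than logarithmic factors. Together they improve it polynomially, because the search among genotypes then proceeds at the nonparametric testing rate rather than the estimation rate. Stages after the second gain only logarithmic factors. A tournament that repeatedly fuses similar genotypes attains the upper bound. For a kinship graph with a bound on the cut, we compute $N$ exactly.

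**Key Words:** Adaptive design; Fusion learning; Genotype-by-environment interaction; Kinship graph; Minimax regret.

## 1. INTRODUCTION

Breeders study genotype-by-environment (G × E) interaction in order to decide which genotype to grow where (Gauch and Zobel 1997). Their trials run over several seasons, and the results of one season determine what is planted in the next. The classical theory of such multi-stage selection assigns a single value to each genotype (Cochran 1951). With daily weather records, a genotype is instead described by curves, and the best genotype changes with the environment.

Yu et al. (2023) model a plot of genotype $k\in V=\{1,\dots,K\}$ by the functional linear model (FLM)

$$
Y=\beta_k+\sum_{\ell=1}^L\int_{\mathcal T}X_\ell(t)\alpha_{k\ell}(t)\,dt+\varepsilon, \tag{1}
$$

with coefficients shared within unknown groups. They fuse genotypes by an adaptive lasso on a kinship graph. For the complete graph, they prove convergence rates when genotypes have comparable replication and groups have comparable sizes. Related work on fusion includes Ma and Huang (2017), Sun et al. (2026) and Li and Li (2026). This literature concerns estimation from a given dataset. It leaves open what the group structure is worth for the breeder's decision, and how a trial should be run to exploit it. These questions matter most when a valuable group may be rare.

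We answer them in the minimax sense. Suppose that the number of groups is bounded, the data are Gaussian with known predictor covariance, and the coefficients have known smoothness $r\ge1/2$. Any prior restriction on the partition then affects the rate only through an effective number of candidates $N$, which equals $K$ when nothing is known. Put $m=n/N$. For large $m$ with $\log N\le m^{1/(2r+1)}$, the smallest worst-case expected loss of yield has the following order.

| Stages | Minimax regret |
|---|---|
| 1 | $m^{-r/(2r+1)}$ |
| 2 | $n^{-r/(2r+1)}+(\sqrt{\log m}/m)^{2r/(4r+1)}$ |
| 3 | $n^{-r/(2r+1)}+(\sqrt{\log\log m}/m)^{2r/(4r+1)}$ |
| unlimited | $n^{-r/(2r+1)}+m^{-2r/(4r+1)}$ |

Theorems 1 and 2 give one formula for all $T$ and all $n\ge N$. The gain from a second stage has a simple source. Estimating a curve with $q$ relevant coefficients to accuracy $\Delta$ takes about $q/\Delta^2$ plots. Checking whether two genotypes have nearly the same curve takes only about $\sqrt q/\Delta^2$. A trial can therefore discard duplicates before it can estimate any of them.

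The exponent $r/(2r+1)$ is that of estimation in a single FLM (Cai and Yuan 2012), and $2r/(4r+1)$ is that of testing (Ingster and Suslina 2003; Hilgert et al. 2013). Our problem is a form of policy identification in a contextual bandit. For unstructured linear models, non-adaptive designs are nearly minimax (Zanette et al. 2021). For scalar means, adaptivity saves a logarithm in the worst case (Even-Dar et al. 2006), and limited rounds lead to iterated logarithms (Agarwal et al. 2017). Our stage schedule follows that last idea.

The closest work is on clustering with bandit feedback (Yang et al. 2024; Thuot et al. 2025). Thuot et al. find cluster representatives using unbiased distance estimates and obtain a square-root dependence on dimension. Their goal is to recover a separated partition of finite-dimensional means, with no limit on the number of rounds. Kong et al. (2020) show that a square-root sample size suffices to estimate the value of the best linear policy, though not to learn the policy. Relative to these results, we obtain matching bounds for learning the policy itself, without separation, for every number of stages and every collection of candidate partitions.

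Section 2 formulates the problem and Section 3 describes the trial. Section 4 states the bounds, Section 5 applies them to group-size and kinship information, and Section 6 concludes. All proofs are in the Supplementary Material that follows.

## 2. METHODOLOGY

### 2.1. MULTI-GROUP FLMS WITH PRIOR INFORMATION

Let $\mathbf X=(X_1,\dots,X_L)^\top$ be centered, with covariance operator $\Gamma$ of infinite rank. Index the eigenpairs of $\Gamma$ with positive eigenvalue as $(\lambda_j,\boldsymbol\phi_j)$, $j\ge2$, in decreasing order. Define

$$
x_1=1,\quad x_j=\lambda_j^{-1/2}\langle\mathbf X,\boldsymbol\phi_j\rangle,\qquad
\theta_{k1}=\beta_k,\quad \theta_{kj}=\lambda_j^{1/2}\langle\boldsymbol\alpha_k,\boldsymbol\phi_j\rangle .
$$

The scores $x_j$ are orthonormal, and (1) becomes $Y=\langle x,\theta_k\rangle+\varepsilon$, where the series converges in mean square. The norm $\|\theta_k\|^2=\beta_k^2+\langle\boldsymbol\alpha_k,\Gamma\boldsymbol\alpha_k\rangle$ is the usual prediction norm.

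Prior information is a collection $\mathfrak P$ of partitions of $V$, at least one of which has two or more groups. The map $k\mapsto\theta_k$ is assumed to be constant on the groups of some unknown member of $\mathfrak P$. Different groups may have equal or arbitrarily close coefficients. Let $M\ge2$ be the largest number of groups in a member of $\mathfrak P$.

### 2.2. TRIALS AND REGRET

A *$T$-stage trial* uses at most $n$ plots. At the start of each stage it chooses the number of plots for each genotype, using earlier data and possibly randomization. The predictors and responses of these plots are observed afterwards, since weather is unknown at planting. We write $T=\infty$ when the number of stages is unrestricted.

The trial ends with a rule $\widehat k(\cdot)$ that maps an environment to a genotype. For an independent new environment $x$, its regret is

$$
\mathrm E\Big\{\max_{k\in V}\langle x,\theta_k\rangle-\langle x,\theta_{\widehat k(x)}\rangle\Big\}. \tag{2}
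$$

### 2.3. THE EFFECTIVE NUMBER OF CANDIDATES

Let $\mathcal A$ be the family of sets $A\ne V$ that occur as a group in some member of $\mathfrak P$. Define $N$ by

$$
\frac1N=\max_{\mu}\min_{A\in\mathcal A}\mu(A)=\min_{\pi}\max_{k\in V}\pi\{A:k\in A\}, \tag{3}
$$

where $\mu$ and $\pi$ range over probability distributions on $V$ and $\mathcal A$. The second equality is von Neumann's minimax theorem. Thus $N$ is the fractional packing number of $\mathcal A$, and $M\le N\le K$. We fix optimal $\mu$ and $\pi$. The first tells the breeder what to plant, and the second is the least favorable way to hide a group.

Throughout, $m=n/N\ge1$. For smoothness $r$, set

$$
u_1=m^{1/(2r+1)}+\log N,\qquad u_{t+1}=\max(1,\log u_t),\qquad u_\infty=1,
$$

and

$$
\tau(b,p)=\Big(\frac{\sqrt p}{b}\Big)^{2r/(4r+1)}+\Big(\frac pb\Big)^{1/2},\qquad
\rho_T=\min\Big\{1,\ \Big(\frac Mn\Big)^{r/(2r+1)}+\tau(m,u_T)\Big\}. \tag{4}
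$$

## 3. IMPLEMENTATION

### 3.1. THE FUSION STEP

The trial works with lists of *entries*. Each entry is a genotype, and repeated genotypes are treated as separate entries. From $b$ plots of an entry we form $\overline W=b^{-1}\sum_iY_ix_i^{(q)}$, where the superscript keeps the first $q$ coordinates. This is unbiased for $\theta_k^{(q)}$.

Given some entries and estimated distances $\widehat d$ between them, the *fusion step* keeps at most $M$ entries by farthest-first traversal (Gonzalez 1985). It starts with any entry. It then repeatedly adds the entry whose smallest estimated distance to those already kept is largest, until $M$ are kept or none remain.

### 3.2. THE TOURNAMENT

If $u_t\le10$ for some $t<T$, replace $T$ by the first such $t$. This changes $u_T$ by a factor of at most 10. Put $v_t=u_{T+1-t}$. The tournament takes a list of $\lceil4N\rceil$ entries and a budget $n'\ge40N$. Below, $a$ is the current length of the list.

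*Stage $t<T$.* If $a\le M$, do nothing. Otherwise set

$$
D=\lceil v_{t+1}^{2r+2}\rceil,\quad b=\lfloor2^{-t-2}n'/a\rfloor,\quad p=3\log(MD),\quad q=\lceil(b/\sqrt p)^{2/(4r+1)}\rceil .
$$

Divide the list into as few *heats* as possible, each with at most $MD$ entries. Give each entry two sets of $b$ plots, with averages $\overline W_k$ and $\overline W'_k$. In each heat apply the fusion step with

$$
\widehat d(k,l)=\max\big\{0,\langle\overline W_k-\overline W_l,\ \overline W'_k-\overline W'_l\rangle\big\}^{1/2}. \tag{5}
$$

The survivors form the next list.

*Stage $T$.* Give each entry $b=\lfloor n'/(2a)\rfloor$ plots, and set $q=\lceil b^{1/(2r+1)}\rceil$. Let $\widehat\theta_k$ be the projection of $\overline W_k$ on the ball of radius $R$, the bound in (A1) below. Apply the fusion step to the whole list with $\widehat d(k,l)=\|\widehat\theta_k-\widehat\theta_l\|$. The survivors are the *finalists*.

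The tournament uses at most $n'$ plots. An entry is discarded because it resembles a survivor, whatever its mean yield.

### 3.3. THE RECOMMENDATION RULE

If $m<80$, recommend any genotype. Otherwise let $J$ be the largest integer with $2^{-J}m\ge40$. For $j=1,\dots,J$, draw a list of $\lceil4N\rceil$ independent entries from $\mu$ and run the tournament with budget $2^{-j}n$. The tournaments run in parallel. In environment $x$, recommend the finalist $f$ that maximizes

$$
\langle x,\widehat\theta_f\rangle-4^{j(f)}\lambda,\qquad \lambda=\rho_T\log M, \tag{6}
$$

where $j(f)$ is the index of its list. The later lists insure against missing a group, and the penalty offsets their lower precision. Given $\mu$ and the scores, all steps take polynomial time.

## 4. ASYMPTOTICS

We use the following assumptions.

(A1) For every $k$, $\sum_jj^{2r}\theta_{kj}^2\le R^2$, where $r\ge1/2$. The quantities $r$, $R$ and $\Gamma$ are known.

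(A2) Given the past and the allocation, the plots of a stage are independent. Their predictors have the same law as the new environment, and $\|\langle x,v\rangle\|_{\psi_2}\le\kappa\|v\|$ for all $v$. The errors satisfy $\mathrm E(\varepsilon\mid x)=0$ and $\|\varepsilon\|_{\psi_2}\le\kappa$.

(A3) The process $\mathbf X$ is Gaussian, and the errors are $N(0,\sigma^2)$, independent of $\mathbf X$, with $\sigma>0$.

Assumption (A1) combines the smoothness of the coefficient functions with the decay of the eigenvalues. The operator $\Gamma$ depends on weather records alone. Assumption (A2) requires sub-Gaussian tails and allows the error law to vary with genotype. Assumption (A3) is needed only for lower bounds.

Let $\mathcal R_T$ be the infimum, over $T$-stage trials, of the largest regret (2) over coefficients compatible with $\mathfrak P$ and (A1). The bounds below hold in finite samples. Positive constants $c$ and $C$ depend only on $r,R,\kappa,\sigma$, and in particular not on $T$, $K$ or $\mathfrak P$.

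### 4.1. THE MINIMAX REGRET

**Theorem 1.** *Under (A1)–(A2), for every $\mathfrak P$, every $n\ge N$ and every $1\le T\le\infty$, the trial of Section 3 has regret at most $C\rho_T\log M$.*

**Theorem 2.** *Under (A1)–(A3), for every $\mathfrak P$, every $n\ge N$ and every $1\le T\le\infty$,*

$$
\mathcal R_T\ \ge\ c\min\{1,\tau(m,u_T)\}+\frac{c}{(\log M)^2}\Big(\frac Mn\Big)^{r/(2r+1)} .
$$

*Consequently $c\rho_T/(\log M)^2\le\mathcal R_T\le C\rho_T\log M$, and $\mathcal R_T\asymp\rho_T$ when $M$ is bounded.*

**Remark 1.** When $\log N\le m^{1/(2r+1)}$, the first term of $\tau(m,u_T)$ dominates up to a constant. This gives the table in Section 1. For bounded $M$, an oracle that knows the partition has $N=M$ and regret of order $n^{-r/(2r+1)}$. A one-stage trial can match this order if and only if $N$ is bounded. A sequential trial can match it if and only if $N=O(n^{1/(4r+2)})$.

**Remark 2.** The proof of Theorem 1 uses independence only between stages, among the plots of one entry, and between the first and second sets of plots in (5). It therefore also applies when the entries of a stage share the same fields, with one plot per entry in each field and independent fields.

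### 4.2. ENVIRONMENTS KNOWN IN ADVANCE

In a contextual bandit the environment is seen before the genotype is chosen. Consider the still more powerful design in which $n$ independent predictor curves are revealed at the outset. The experimenter repeatedly chooses an unused curve and a genotype, and observes the response. Let $\mathcal R^{*}$ be the resulting minimax regret.

**Theorem 3.** *Under (A1) and (A3), for every $\mathfrak P$ and $n\ge N$, we have $\mathcal R^{*}\ge c\rho_\infty/(\log n)^{5/2}$.*

Since $u_2\le C\log n$, two stages without any forecast come within logarithmic factors of a fully sequential trial with perfect forecasts.

## 5. APPLICATION

Let $G$ be a kinship graph on $V$ with nonnegative edge weights. Write $\partial A$ for the total weight of the edges leaving $A$. Given $s\ge0$, call a nonempty set *light* if $\partial A\le s$.

**Proposition 1.** *Let $\mathfrak P$ consist of the partitions into at most $M_0\ge2$ groups, subject to one of the following restrictions.*

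*(a) With no further restriction, $N=K$.*

*(b) If every group has at least $g$ members, for an integer $1\le g\le K/2$, then $N=K/g$.*

*(c) Suppose that the edges between groups have total weight at most $s$, and that some partition into two groups satisfies this. Then the inclusion-minimal light sets are disjoint, and $N$ is their number. The uniform distribution on one genotype from each is an optimal $\mu$. It can be found with at most $K$ minimum-cut computations.*

The combinatorial content of (c) is known from the source location problem; see Arata et al. (2002).

### 5.1. EXAMPLE 1: GROUPS OF UNKNOWN MEMBERSHIP

In case (a), the rate $\rho_1$ has the same order for $M=2$ as for $M=K$. In a one-stage trial, knowing that there are only two groups therefore gains at most logarithmic factors. For $M=K$, every $\rho_T$ equals $(K/n)^{r/(2r+1)}$ up to logarithmic factors, so staging alone gains no more. With bounded $M$ and two stages, the rate falls to $n^{-r/(2r+1)}+(K/n)^{2r/(4r+1)}$, again up to logarithmic factors.

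This gain comes from the possibility of rare groups. If all groups are known to have comparable sizes, as Yu et al. (2023) assume, the uniform $\mu$ gives $N=O(M)$. One stage is then optimal up to powers of $\log M$.

### 5.2. EXAMPLE 2: KINSHIP GRAPHS

In case (c), the trial needs to plant only a core collection of $N$ genotypes, one from each minimal light set. A graph made of a few tightly connected families can give $N\ll K$.

A sparse graph may give no reduction in order. The unweighted, symmetrized ten-nearest-neighbor graph has average degree at most 20, so at least half of its vertices have degree at most 40. Once $s\ge40$, these vertices are light and $N\ge K/2$. For bounded $M$, the cut bound then leaves the order of the minimax regret unchanged.

## 6. DISCUSSION

For recommendation, the worst-case value of fusion lies in deciding which genotypes need no further plots. For a bounded number of groups, Theorems 1 and 2 determine this value up to constants for every collection of candidate partitions and every number of seasons.

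Several limitations remain. For growing $M$, the upper and lower bounds differ by a factor of at most order $(\log M)^3$. The trial takes $\mathfrak P$, $r$, $R$ and $\Gamma$ as inputs, and its constants have not been tuned for practice. Yu et al. (2023) also allow a separate partition for each model component. Theorem 1 covers that model through the common refinement of the partitions, but the additive structure may permit a smaller regret, and we do not claim optimality there.

## SUPPLEMENTARY MATERIAL

### S.1. PROOF OF THEOREM 1

**Lemma 1.** *Suppose that a set of entries has at most $M$ distinct coefficient vectors, and that $|\widehat d(k,l)-\|\theta_k-\theta_l\||\le\zeta$ for all pairs. Then every entry is within true distance $2\zeta$ of a survivor of the fusion step.*

*Proof.* Suppose that $k$ is farther than $2\zeta$ from every survivor. Its estimated distance to each of them exceeds $\zeta$. By the selection rule, each of the $M$ survivors has estimated distance greater than $\zeta$ from all earlier ones, and hence positive true distance. Together with $k$, they give $M+1$ distinct vectors, a contradiction. ∎

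**Lemma 2.** *Let $2\le p\le b$.*

*(a) For the distance (5) with $q=\lceil(b/\sqrt p)^{2/(4r+1)}\rceil$, the error $\widehat d(k,l)-\|\theta_k-\theta_l\|$ has $L^p$ norm at most $C\tau(b,p)$.*

*(b) In stage $T$, the error $\|\widehat\theta_k-\theta_k\|$ has $L^p$ norm at most $C\{b^{-r/(2r+1)}+(p/b)^{1/2}\}$.*

*Proof.* In both parts $q\le b$. Put $\xi_k=\overline W_k-\theta_k^{(q)}$. For a unit vector $v\in\mathbb R^q$, the variable $Y\langle x,v\rangle$ has bounded sub-exponential norm. Bernstein's inequality gives

$$
\mathrm P\big\{|\langle\xi_k,v\rangle|>C(\sqrt{y/b}+y/b)\big\}\le2e^{-y}.
$$

A $1/2$-net of the sphere gives the same bound for $\|\xi_k\|$, with $q+y$ in place of $y$ in the threshold. Integrating, and using $p,q\le b$,

$$
\|\langle\xi_k,v\rangle\|_{L^p}\le C\sqrt{p/b},\qquad \big\|\,\|\xi_k\|\,\big\|_{L^p}\le C\sqrt{(q+p)/b}. \tag{S1}
$$

Truncation changes $\theta_k$ by at most $Rq^{-r}$, and projection on the ball cannot increase the error. This proves (b).

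For (a), write $\theta_k^{(q)}-\theta_l^{(q)}=dv$ with $d\ge0$ and $\|v\|=1$. Let $\xi=\xi_k-\xi_l$, and let $\xi'$ be its counterpart from the second sets of plots. Then

$$
|\widehat d^{\,2}-d^2|\le d\,|\langle v,\xi+\xi'\rangle|+|\langle\xi,\xi'\rangle| .
$$

Since $\widehat d+d\ge\max(d,|\widehat d-d|)$, it follows that

$$
|\widehat d-d|\le|\langle v,\xi+\xi'\rangle|+|\langle\xi,\xi'\rangle|^{1/2}.
$$

Conditioning on $\xi'$ and applying (S1) gives $\|\langle\xi,\xi'\rangle\|_{L^p}\le C\sqrt{p(q+p)}/b$. The total error thus has $L^p$ norm at most $C\{q^{-r}+(pq)^{1/4}b^{-1/2}+(p/b)^{1/2}\}$. By the choice of $q$, this is at most $C\tau(b,p)$. ∎

**Lemma 3.** *For list $j$, let $Z_j=\max_k\min_f\|\theta_k-\theta_f\|+\max_f\|\widehat\theta_f-\theta_f\|$, where $k$ ranges over its initial entries and $f$ over its finalists. Then $\mathrm EZ_j^2\le C2^j\rho_T^2\log M$.*

*Proof.* Since $Z_j\le4R$, we may assume $\rho_T<1$. Condition on the list, and put $n'=2^{-j}n$ and $m'=2^{-j}m\ge40$.

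For each distinct coefficient vector in the list, place a marker on one entry having that vector. After each fusion step, move each marker to the nearest survivor of that step, in true distance. There are at most $M$ markers. The variable $Z_j$ is at most the sum over stages of the largest move, plus the largest estimation error in stage $T$. We use the fact that, for $p\ge2$, the maximum of at most $e^p$ variables has $L^2$ norm at most $e$ times their largest $L^p$ norm.

*List lengths.* If $T\ge2$, then $v_1>2$ and $v_{t+1}=e^{v_t}$, so $v_t\ge2^t$. Suppose that the list has length $a>M$ at the start of stage $t\ge2$. Then stage $t-1$ had at least two heats. With $a_0\le5N$ and $D$ denoting the length and parameter of that stage,

$$
a\le M\lceil a_0/(MD)\rceil\le2a_0/D\le10N/v_t^{2r+2}. \tag{S2}
$$

*Stages $t<T$.* Given the past, the markers lie in at most $M$ heats, which contain at most $(MD)^3=e^p$ pairs. By Lemmas 1 and 2(a), the largest move has $L^2$ norm at most $C\tau(b,p)$. This also holds when $p>b$, because moves are at most $2R$.

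We have $p\le Cv_t\log M$. In stage 1, $b\ge m'/80$, so the bound is $C\sqrt{\log M}\,\tau(m',u_T)$. In an active stage $t\ge2$, (S2) and $2r+2\ge3$ give $b\ge m'v_t^2/80$. Since $2r/(4r+1)\ge1/3$, the bound is then $C\sqrt{\log M}\,v_t^{-1/2}\tau(m',1)$. These bounds sum to at most

$$
C\sqrt{\log M}\,\tau(m',u_T)\le C2^{j/2}\sqrt{\log M}\,\rho_T .
$$

*Stage $T$.* By Lemmas 1 and 2(b), the largest estimation error and the largest move have $L^2$ norm at most $CE$, where $E=b^{-r/(2r+1)}+\{\log(2a)/b\}^{1/2}$. Again the bound is trivial when the required moment order exceeds $b$. There are three cases.

- If $T=1$, then $b\ge m'/20$ and $E\le C2^{j/2}(u_1/m)^{1/2}$.
- If $T\ge2$ and $a\le M$, then $b\ge n'/(4M)$ and $E\le C\sqrt{\log M}\,(M/n')^{r/(2r+1)}$.
- If $T\ge2$ and $a>M$, then (S2) gives $b\ge cm'u_1^{2r+2}\ge cm'mu_1$. Since $r\ge1/2$ and $u_1\ge\log N$, we get $E\le C(m')^{-1/2}$.

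In each case $E\le C2^{j/2}\sqrt{\log M}\,\rho_T$. ∎

*Proof of Theorem 1.* The loss of any rule at $x$ is at most $2\max_k|\langle x,\theta_k\rangle|$, whose mean is at most $C\sqrt{\log M}$. This settles the case $m<80$.

Otherwise, let $F_j(x)$ be the maximum of $|\langle x,w\rangle|$ over the following vectors $w$: the errors $\widehat\theta_f-\theta_f$ of the finalists of list $j$, and the differences between each coefficient vector in that list and that of its nearest finalist. There are at most $2M$ such vectors, each of norm at most $Z_j$. By (A2) and Lemma 3,

$$
\mathrm EF_j^2\le C\log M\cdot\mathrm EZ_j^2\le C2^j\lambda^2 .
$$

Choose a group that is optimal at $x$, and let $j^*$ be the first list that meets it, with $j^*=\infty$ if none does. By (3), $\mathrm P(j^*>j\mid x)\le e^{-4j}$ for $j\le J$. Since $2^{-J}\le80/m$, the event $j^*=\infty$ contributes at most $C\sqrt{\log M}/m\le C\lambda$ to the regret.

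If $j^*\le J$, some finalist $f$ of list $j^*$ satisfies $\max_k\langle x,\theta_k\rangle\le\langle x,\widehat\theta_f\rangle+2F_{j^*}$. Comparing $f$ with the maximizer of (6) bounds the loss by

$$
2F_{j^*}+4^{j^*}\lambda+\sum_{j\le J}(F_j-4^j\lambda)_+ .
$$

By Cauchy–Schwarz, the first term contributes at most $C\lambda\sum_j2^{j/2}e^{-2(j-1)}$. The second contributes at most $\lambda\sum_j4^je^{-4(j-1)}$. The third contributes at most $\sum_j\mathrm EF_j^2/(4^j\lambda)$. All three are at most $C\lambda$. ∎

### S.2. A CENSORED EXPERIMENT

Let $\vartheta$ have independent entries $\Delta q^{-1/2}\omega_j$ in coordinates $2,\dots,q+1$, with uniform signs $\omega_j$, and zeros elsewhere. Draw $A\sim\pi$ independently. Set $\theta_k=\vartheta$ on $A$ and $\theta_k=0$ elsewhere. Put $\delta=\Delta/\sigma$.

Fix a trial, and let $\mathrm P$ be the resulting joint law. The *record* of the trial consists of its randomization and all its data. Let $S_t$ be the number of plots given to $A$ in the first $t$ stages, and let $S$ be the total.

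Order the plots within each stage in a fixed way. For $B\ge0$, let $\mathrm P^B$ be the law obtained by deleting the signal from all plots in $A$ after the first $\lfloor B\rfloor$. The experiments $\mathrm P$ and $\mathrm P^B$ can be coupled to agree up to and including the allocation that first makes $S_t>B$. Under $\mathrm P^0$ the record is independent of $A$. Hence (3) gives

$$
\mathrm E^0S\le m,\qquad \mathrm P^0\{\widehat k(x)\in A\}\le1/N. \tag{S3}
$$

Define $h(y)=\min(y,y^2/q)$. Then $h(ay)\le\max(a,a^2)h(y)$ for $a>0$.

**Lemma 4.** *(a) If $\delta^2q\le1/10$, every event $F$ determined by $A$, the record and the new environment satisfies*

$$
\mathrm P^B(F)^2\le e^{1+2h(B\delta^2)}\,\mathrm P^0(F).
$$

*(b) The posterior mean $\bar\vartheta$ of $\vartheta$ under $\mathrm P^B$, given $A$ and the record, satisfies $\mathrm E^B\|\bar\vartheta\|^2\le\Delta^2B\delta^2/q$.*

*Proof.* We may take $B$ to be an integer.

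(a) This is the second-moment method of Ingster and Suslina (2003). Genotypes are chosen before predictors are seen, so the first $B$ plots in $A$ can be generated in advance as an independent sample, given $\vartheta$. All other inputs to the trial have the same law under $\mathrm P^B$ and $\mathrm P^0$. By Cauchy–Schwarz, it suffices to bound the null second moment of the likelihood ratio of this sample.

Let $\vartheta'$ be an independent copy of $\vartheta$, and put $\varrho=\langle\vartheta,\vartheta'\rangle/\sigma^2$. Since $|\varrho|\le\delta^2\le1/10$,

$$
\mathrm E_x\exp\{\langle x,\vartheta\rangle\langle x,\vartheta'\rangle/\sigma^2\}=\{(1-\varrho)^2-\delta^4\}^{-1/2}\le e^{\varrho+3\delta^4}.
$$

With $y=B\delta^2$, the second moment is therefore at most $e^{3y\delta^2}\cosh^q(y/q)$. Finally, $q\log\cosh(y/q)\le h(y)$ and $3y\delta^2\le y/q\le1+h(y)$.

(b) Condition on $A$. Pinsker's inequality bounds the mean square of the posterior mean of $\omega_j$ by twice the mutual information between $\omega_j$ and the record. The signs are independent, so these informations sum to at most the information between $\vartheta$ and the record. That is at most the average Kullback–Leibler divergence from the null,

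$$
\mathrm E^B\sum_i\langle x_i,\vartheta\rangle^2/(2\sigma^2)\le B\delta^2/2, \tag{S4}
$$

where $i$ ranges over the plots that carry the signal. Multiplying by $2\Delta^2/q$ proves (b). ∎

The proof of (b) is unchanged if the responses contain further known terms, or if the signal enters with a known sign.

### S.3. PROOF OF THEOREM 2

We bound $\mathcal R_T$ below by each of the two terms in turn. Throughout, $\eta>0$ is a sufficiently small constant.

**The search term.** Put $\bar\tau=\min\{1,\tau(m,u_T)\}$ and $\gamma=1/200$. Use the prior of Section S.2 with

$$
q=\lceil\bar\tau^{-1/r}\rceil,\qquad \delta=\eta\bar\tau,\qquad \eta\le\gamma^2/500 .
$$

Since $\Delta(q+1)^r\le3^r\sigma\eta$, (A1) holds for small $\eta$. Since $r\ge1/2$, we also have $\delta^2q\le2\eta^2$, so Lemma 4 applies.

If the second term of $\tau(m,u_T)$ is the larger one, then $m\bar\tau^2\le4u_T$. Otherwise $m^2\bar\tau^4/q\le m^2\bar\tau^{4+1/r}\le64u_T$. In both cases

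$$
h(m\delta^2)\le64\eta^2u_T. \tag{S5}
$$

*Step 1: the hidden group receives few plots.* We find $B$ such that

$$
\mathrm P(S>B)\le2\sqrt\gamma,\qquad h(B\delta^2)\le\gamma^2u_1/16. \tag{S6}
$$

Suppose first that $u_T\le200$, which includes $T=\infty$. Take $B=m/\gamma$. By (S5), $h(B\delta^2)\le\gamma^2/16$. The coupling, Lemma 4(a), (S3) and Markov's inequality give $\mathrm P(S>B)^2=\mathrm P^B(S>B)^2\le4\gamma$.

Suppose next that $u_T>200$. Put $v_t=u_{T+1-t}$, so that $v_{t+1}=e^{v_t}$ and $v_t\ge200t$. Define $B_1=m/\gamma$ and $B_t=mv_t^{1/4}$ for $2\le t\le T$. For $t\ge2$ we have $v_1\le\log v_t\le v_t^{1/2}$. Hence (S5) gives

$$
h(B_t\delta^2)\le\gamma^2v_t/16,\qquad 1\le t\le T .
$$

The first allocation is independent of $A$, so $\mathrm P(S_1>B_1)\le\gamma$. For $t<T$, the event $F_t=\{S_t\le B_t,\ S_{t+1}>B_{t+1}\}$ has the same probability under $\mathrm P$ and $\mathrm P^{B_t}$. By (S3), its null probability is at most $m/B_{t+1}=e^{-v_t/4}$. Lemma 4(a) then gives $\mathrm P(F_t)^2\le e^{1-v_t/8}$. Therefore

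$$
\mathrm P(S>B_T)\le\gamma+\sum_{t<T}e^{1/2-v_t/16}\le2\gamma ,
$$

and (S6) holds with $B=B_T$.

*Step 2: these plots carry little information.* Put $Q=\max(q,\log N)$. We claim that $u_1\le16Q$. This is clear if $\log N\ge m^{1/(2r+1)}$. Otherwise $u_T\le u_1\le2m^{1/(2r+1)}$. Then $\bar\tau\le2\sqrt2\,m^{-r/(2r+1)}$ and $q\ge m^{1/(2r+1)}/8$, which proves the claim. Since $h(y)\ge\min(y,y^2/Q)$, (S6) implies

$$
B\delta^2\le\gamma Q .
$$

*Step 3: the regret.* Since $A\ne V$, the best genotype has expected yield $\mathrm E\langle x,\vartheta\rangle_+=\Delta_0$, where $\Delta_0=\Delta/\sqrt{2\pi}$. Let $\varphi$ be the indicator of $\{S\le B,\ \widehat k(x)\in A\}$. The new environment is independent of the trial, so the expected yield of the rule is at most

$$
2\sqrt\gamma\,\Delta_0+\mathrm E^B\{\langle x,\vartheta\rangle\varphi\}.
$$

If $\log N\le20q$, Lemma 4(b) gives

$$
\mathrm E^B\{\langle x,\vartheta\rangle\varphi\}\le\mathrm E^B\langle x,\bar\vartheta\rangle_+\le\sqrt{20\gamma}\,\Delta_0 .
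$$

If $\log N>20q$, then $Q=\log N>20$. Cauchy–Schwarz, Lemma 4(a) and (S3) give

$$
\mathrm E^B\{\langle x,\vartheta\rangle\varphi\}\le\Delta\,(eN^{2\gamma-1})^{1/4}\le e^{-4}\Delta .
$$

In either case the expected yield is at most $\Delta_0/2$. Hence $\mathcal R_T\ge c\bar\tau$.

**The estimation term.** Now put $d=\lfloor\log_2M\rfloor-1$ and $q=\lceil(n/M)^{1/(2r+1)}\rceil$. If $q<d$, then $(M/n)^{r/(2r+1)}\le\sqrt{d/m}\le\sqrt d\,\bar\tau$, and the search term already gives the bound. Assume therefore that $d\le q$.

Take a member of $\mathfrak P$ with $M$ groups. Merge groups until $2^{d+1}$ remain, and label them $(z,\epsilon)\in\{\pm1\}^d\times\{\pm1\}$. Set $\Delta=\eta\sigma q^{-r}/(d+1)^2$ and $\delta=\Delta/\sigma$. Give group $(z,\epsilon)$ the coefficients $200\Delta d^{3/2}z$ in coordinates $2,\dots,d+1$, the coefficients $\epsilon\vartheta_z$ in the next $q$ coordinates, and zeros elsewhere. Here the $\vartheta_z$ are independent, with independent uniform entries $\pm\Delta q^{-1/2}$. Since $d\le q$, (A1) holds for small $\eta$.

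For the new environment, let $z^*$ be the sign vector of $(x_2,\dots,x_{d+1})$. It is uniform and independent of the trial. Put $w=\langle x,\vartheta_{z^*}\rangle\sim N(0,\Delta^2)$ and $B=400n/M$. Consider the following events, the last two only when $d\ge1$:

- the two groups labeled $z^*$ together receive more than $B$ plots;
- $\min_{2\le j\le d+1}|x_j|<1/(100d)$;
- $\max_z|\langle x,\vartheta_z\rangle|>4\Delta\sqrt d$.

The first has probability at most $n/(2^dB)\le0.01$. The others have probability at most $0.01$ by Gaussian union bounds.

Let $(\widehat z,\widehat\epsilon)$ label the recommended group. Put $\psi=\widehat\epsilon$ if $\widehat z=z^*$ and the first event fails, and $\psi=0$ otherwise. When all three events fail, the loss is at least $|w|-w\psi$. To see this, compare with the group $(z^*,\operatorname{sign}w)$. The claim is immediate if $\widehat z=z^*$. If $\widehat z\ne z^*$, coordinates $2,\dots,d+1$ lose at least $4\Delta\sqrt d$, which offsets any yield from $\vartheta_{\widehat z}$.

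Condition on $z^*$ and on the other $\vartheta_z$, and censor the signal $\vartheta_{z^*}$ after $\lfloor B\rfloor$ plots. This does not change $\mathrm Ew\psi$. Lemma 4(b) gives $\mathrm Ew\psi\le\Delta(B\delta^2/q)^{1/2}\le20\eta\Delta$. Since $0\le|w|-w\psi\le2|w|$, Cauchy–Schwarz shows that the regret is at least

$$
\Delta\big(\sqrt{2/\pi}-20\eta-2\sqrt{0.03}\big)\ge\Delta/3 .
$$

Finally, $\Delta\ge c(M/n)^{r/(2r+1)}/(\log M)^2$. ∎

### S.4. PROOF OF THEOREM 3

The censored experiments and (S3) remain valid when the predictors are known in advance. The plots that carry the signal may now be selected, but $\mathrm E\max_{i\le n}\langle x_i,\vartheta\rangle^2\le C\Delta^2\log n$. Thus (S4), and with it Lemma 4(b), holds with an extra factor $C\log n$.

In the argument for the estimation term, divide $\Delta$ by $C\sqrt{\log n}$. When $d\le q$ this gives $\mathcal R^*\ge c(M/n)^{r/(2r+1)}/(\log n)^{5/2}$, because $M\le n$. When $q<d$, the estimation term is again at most $\sqrt{d/m}$. It therefore remains to show that

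$$
\mathcal R^*\ge c\,m^{-2r/(4r+1)}/\sqrt{\log n}.
$$

Use the prior of Section S.2 with $q=\lceil m^{2/(4r+1)}\rceil$, $\delta=\eta m^{-2r/(4r+1)}/\sqrt{\log n}$ and $B=100m$. Restrict the scores to the $q$ active coordinates. Summing over the first $\lfloor B\rfloor$ plots in $A$, or all of them if there are fewer, define

$$
U=\sum_iY_ix_i/\sigma,\qquad H=\sum_ix_ix_i^\top,\qquad a=\delta/\sqrt q .
$$

The likelihood ratio of $A$ and the record, for $\mathrm P^B$ against $\mathrm P^0$, is

$$
\mathcal L=\mathrm E_\omega\exp\{a\langle\omega,U\rangle-a^2\omega^\top H\omega/2\}.
$$

Factor out $\prod_j\cosh(aU_j)$. The remaining expectation is over independent signs with means $\tanh(aU_j)$, under which $\omega^\top H\omega$ has mean at most $\operatorname{tr}H+a^2\|H\|\|U\|^2$. Jensen's inequality and $\log\cosh y\ge y^2/2-y^4/12$ give

$$
-\log\mathcal L\le\frac{a^2}2\big(\operatorname{tr}H-\|U\|^2\big)+\frac{a^4}{12}\sum_jU_j^4+\frac{a^4}2\|H\|\|U\|^2. \tag{S7}
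$$

Let $\Lambda$ be the largest operator norm of $\sum_{i\in I}x_ix_i^\top$ over sets $I$ of at most $B$ of the $n$ predictors. Gaussian concentration and a union bound give $\mathrm E\Lambda^2\le C(q+B\log n)^2$.

Under $\mathrm P^0$, given $A$ and all predictors, $U_j$ is the terminal value of a martingale with conditionally Gaussian increments. Its predictable variation is $H_{jj}\le\Lambda$. Hence, conditionally, $\mathrm EU_j^2=\mathrm EH_{jj}\le\Lambda$ and $\mathrm EU_j^4\le C\Lambda^2$. The first term in (S7) has mean zero, and so

$$
\mathrm E^0(-\log\mathcal L)\le Ca^4q\,\mathrm E\Lambda^2\le C\delta^4m^2(\log n)^2/q\le C\eta^4 .
$$

By the coupling, Pinsker's inequality and (S3), $\mathrm P(S>B)\le0.01+C\eta^2$. The modified Lemma 4(b) gives $\mathrm E^B\|\bar\vartheta\|^2\le C\eta^2\Delta^2$. As in the first case of Step 3, the expected yield of the rule is at most $(0.01+C\eta)\Delta_0$. For small $\eta$, the regret is at least $\Delta_0/2$. ∎

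### S.5. PROOF OF PROPOSITION 1

For (b), the uniform $\mu$ gives each group mass at least $g/K$. Every set of size $g$ belongs to $\mathcal A$, and the uniform $\pi$ on these sets covers each genotype with probability $g/K$. Hence $N=K/g$ by (3). Part (a) is the case $g=1$.

For (c), the members of $\mathcal A$ are exactly the light sets other than $V$. Checking each edge shows that

$$
\partial(A\setminus A')+\partial(A'\setminus A)\le\partial A+\partial A' .
$$

Suppose that two distinct minimal light sets intersect. Both differences are then nonempty proper subsets of them, and one of the differences is light, a contradiction. So the minimal light sets are disjoint.

Let there be $N_0$ of them. Every light set contains one, so the stated $\mu$ gives each member of $\mathcal A$ mass at least $1/N_0$. The uniform $\pi$ on the minimal light sets covers each genotype with probability at most $1/N_0$. Hence $N=N_0$.

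To find representatives, start with $Z=V$ and examine each $k$ once. Delete $k$ unless some light set meets $Z$ only in $k$, which is decided by a minimum cut between $k$ and $Z\setminus\{k\}$. The final $Z$ is inclusion-minimal among the sets that meet every light set. It therefore consists of exactly one genotype from each minimal light set. ∎
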